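# Optimal observation windows in long staircase designs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a staircase trial of $T$ periods, each cluster is measured for $R_0$ periods before its switch to the intervention and for $R_1$ periods after it. Numerical work suggests that the best window depends strongly on the correlation structure. We show that, for balanced designs ($R_0=R_1=R$), almost all of this dependence disappears in long trials. We assume a linear mixed model with categorical period effects and a fixed number of equally sized clusters, and we optimise the allocation proportions together with the window.

Suppose that the covariance is a persistent cluster effect plus a stationary short-range term with positive spectral density. Then the optimal balanced window satisfies $R^*/T\to\rho\approx0.361$ as $T\to\infty$, whatever the parameters. Under block exchangeable correlation we determine $R^*$ to within $1/2+o(1)$. Balance is itself suboptimal: for large $T$, an imbalanced staircase is over 5% more precise than every balanced one. Without the persistent effect both conclusions change, and the optimum over all staircases has $R_0/T,R_1/T\to1/4$. The main tool is an explicit, nearly optimal allocation for block exchangeable designs with any number $S$ of sequences and $\min(R_0,R_1)\ge S-1$.

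## 1 Introduction

A stepped-wedge design (SWD) introduces an intervention to clusters at staggered times and measures every cluster in every period (Hussey and Hughes, 2007). Its optimal allocation under exchangeable correlation is well understood: the two extreme sequences receive extra clusters and the other sequences share the rest equally (Lawrie et al., 2015; Li et al., 2018). Girling and Hemming (2016) treated more general complete layouts, including their large-study limits.

The **staircase design** (SCD) of Grantham et al. (2024) measures a cluster only in a window around its switch. Grantham et al. (2025) compared its efficiency with that of the SWD. Hooper and Girling (2026) optimised incomplete designs under a different constraint, a fixed number of measured cluster-periods. They solved the two-period case and conjectured the general solution.

The closest work is that of Pain and Singh (2026). They proved an equivalence theorem for the allocation in a cohort SCD and solved the balanced block exchangeable cases with three and four sequences. They also pointed out a trade-off at fixed duration $T$: a wider window gives more data per cluster but leaves room for fewer sequences. They tabulated the best balanced window for $6\le T\le14$, and regarded a general formula as difficult because the answer varied so much with the correlations.

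This leaves two questions. Does the optimal window still depend on the correlations when the trial is long? And should it be centred on the switch? Imbalanced windows are already part of the framework of Grantham et al. (2024). As we recall, numerical comparisons by those authors include equally allocated designs in which imbalance helps, and we do not claim that observation as new. We know of no result in which the window, the number of sequences and the allocation are optimised together.

We answer both questions. We first reduce the allocation problem for wide windows to a one-dimensional variational problem and solve it explicitly, which gives the optimal precision to second order. We then derive the optimal balanced window and show that its limiting width depends only on whether a persistent cluster effect is present. The same distinction decides whether a balanced window is asymptotically optimal. Proofs are given in the Supplementary Material.

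## 2 Model

Consider the design $SC(S,R_0,R_1)$ with $S\ge2$ and $R_0,R_1\ge1$. Write
$$n=R_0+R_1,\qquad L=S-1,\qquad T=L+n .$$
Sequence $s$ is observed in periods $s,\ldots,s+n-1$ and is treated from period $s+R_0$ onwards. It receives a proportion $p_s$ of the $K$ independent clusters, each of size $m$. The vector of period means of such a cluster has expectation $\mathbf Z_s\boldsymbol\beta+\mathbf X\theta$. Here $\boldsymbol\beta\in\mathbb R^T$ contains the period effects, $\mathbf Z_s$ selects the observed periods, and $\mathbf X=(\mathbf 0_{R_0}^\top,\mathbf 1_{R_1}^\top)^\top$.

We assume that its covariance matrix has the form
$$\mathbf V=c\,\mathbf 1\mathbf 1^\top+(\gamma_{|t-t'|})_{t,t'},\qquad c\ge0,\quad\sum_{j}|\gamma_j|<\infty,\quad\hat\gamma(\omega)=\sum_{j\in\mathbb Z}\gamma_{|j|}e^{ij\omega}>0\ \text{ for all }\omega. \tag{1}$$
We call $c$ the *persistent component* and put $w=1/\hat\gamma(0)$. Both cohort structures of Pain and Singh (2026) satisfy (1) with $c>0$. In terms of their parameters $(\alpha_0,\alpha_1,\alpha_2,r)$, they are as follows.

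* **Block exchangeable.** Here $\gamma_j=0$ for $j\ge1$ and $c=\alpha_1+r(\alpha_0-\alpha_1)+(\alpha_2-\alpha_1)/m$. The diagonal entry of $\mathbf V$ is $v=\{1+(m-1)\alpha_0\}/m$, so $w=1/(v-c)$. We write $\psi=c/v$ and $\tau=(1-\psi)/\psi$.
* **Decay**, with $r<1$. Here $c=\alpha_1+(\alpha_2-\alpha_1)/m$ and $\gamma_j=(\alpha_0-\alpha_1)r^j+1_{\{j=0\}}(1-\alpha_0-\alpha_2+\alpha_1)/m$.

The cross-sectional decay model of Kasza et al. (2019) satisfies (1) with $c=0$.

The generalized least squares estimator has $\operatorname{Var}(\hat\theta)=1/\{Kf(\mathbf p)\}$, where
$$f(\mathbf p)=\min_{\mathbf x\in\mathbb R^T}\sum_{s=1}^Sp_s(\mathbf X-\mathbf Z_s\mathbf x)^\top\mathbf V^{-1}(\mathbf X-\mathbf Z_s\mathbf x). \tag{2}$$
We call $f$ the *precision*. As usual, $\mathbf p$ ranges over the whole simplex. The function $f$ is concave and upper semicontinuous, so it attains a maximum $f^*$, which is also its supremum over strictly positive allocations. A design is *optimal* in a class if it maximises $f$ over all windows and allocations in that class with the given $T$. We describe allocations by their cumulative proportions $u_j=p_1+\cdots+p_j$.

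## 3 Optimal Design

### 3.1 Allocations for wide windows

Call a design *wide* if $\min(R_0,R_1)\ge S-1$. The cases $S=3,R\ge2$ and $S=4,R\ge3$ solved by Pain and Singh (2026) are wide. A single family of curves describes all wide designs.

Put $\bar a=\sqrt2-1$ and $q(u)=u(1-u)$. For $0<a<\bar a$, define
$$\pi_0=\frac{1-2a-a^2}{2(1-a)},\qquad h=q(\pi_0)(1-2a-a^2),\qquad I=[\pi_0,1-\pi_0].$$
On $I$, let
$$Q=\sqrt{2-\frac hq},\qquad d=1-\frac2Q+\frac2{Q^2}+\frac{h^2(1-2u)^2}{4q^3Q^4},$$
and set $d=0$ outside $I$. Finally, let
$$\lambda=\int_Id(u)\,du,\qquad E=2\pi_0(1-\pi_0)^2a^2+\int_I(1-2u)^2\Big(\frac Q2-1+\frac1Q\Big)^2du .$$
Lemma S3 shows that $a\mapsto\lambda$ is an increasing bijection onto $(0,2-\sqrt2)$. We may therefore define
$$\varphi(\lambda)=E+\lambda h,\qquad B(\lambda)=\frac1{12}\int_IQ^2\,du .$$

**Theorem 3.1 (Wide designs).** *Consider a wide design under block exchangeable correlation with $0<\psi<1$. Let $k=n+\tau$, choose $a$ so that $\lambda=L/k$, and define the allocation $\mathbf p^\circ$ by*
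$$k\int_0^{u_j^\circ}d(u)\,du=j-\tfrac12,\qquad j=1,\ldots,L. \tag{3}$$

*(i) The precision of any allocation depends on $(R_0,R_1)$ only through $n$, and*
$$k\varphi(L/k)-\frac{3L}{8k(k-L)}\ \le\ \frac{f(\mathbf p^\circ)}w\ \le\ \frac{f^*}w\ \le\ k\varphi(L/k). \tag{4}$$
*In particular, $f(\mathbf p^\circ)/f^*\ge1-8/n^2$.*

*(ii) If $k\to\infty$ and $L/k\to\lambda_0>0$, then*
$$\frac{f^*}w=k\varphi(L/k)-\frac{B(\lambda_0)+o(1)}k, \tag{5}$$
*and every optimal allocation satisfies $\max_j|u_j-u_j^\circ|\to0$.*

Thus, when there are many sequences, each extreme sequence receives a share close to $\pi_0$. The shares of the interior sequences are approximately proportional to $1/d$.

### 3.2 The optimal balanced window

The equation $E=h$ has exactly one solution $a_*\in(0,\bar a)$. Let $h_*,\lambda_*,\pi_*,d_*$ be the corresponding values of $h,\lambda,\pi_0,d$, and put $\rho=1/\{2(1+\lambda_*)\}$. These are absolute constants, and they satisfy
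$$0.03934<h_*<0.03949,\qquad0.3607<\rho<0.3611,\qquad0.1889<\pi_*<0.1893. \tag{6}$$

**Theorem 3.2 (Optimal balanced window).** *For each $T$, take any optimal balanced design, with window $R^*$, allocation $\mathbf p^*$ and precision $f^*$.*

*(i) For every fixed covariance structure (1) with $c>0$, as $T\to\infty$,*
$$R^*/T\to\rho,\qquad f^*/(wT)\to h_* .$$
*For each $y\in(0,1)$, the cumulative proportion $u^*_{\lceil yL\rceil}$ tends to the $y$-quantile of the density $d_*/\lambda_*$.*

*(ii) Under block exchangeable correlation, let $T\psi\to\infty$, where $\psi$ may vary with $T$. Then $p_1^*,p_S^*\to\pi_*$ and*
$$|R^*-R^\circ|\le\frac12+o(1),\qquad\text{where}\quad R^\circ=\rho T-\Big(\frac12-\rho\Big)\frac{1-\psi}\psi. \tag{7}$$

In a long balanced trial, each cluster should therefore be observed for about 72% of the study. In the setting of (ii), $R^*$ is obtained by rounding $R^\circ$, except near ties, and each extreme sequence receives about 18.9% of the clusters. The interior allocation is nearly equal, since $d_*$ only ranges from about $0.61$ to $0.65$ on $I$.

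### 3.3 Balanced and imbalanced windows

By Theorem 3.1, moving the switch within the window has no effect as long as the design remains wide. Moving it further can help.

**Theorem 3.3 (Imbalance).** *Fix a covariance structure (1) with $c>0$, and for each $T$ take any design that is optimal among all staircases. Then*
$$\liminf_{T\to\infty}\frac{f^*}{wT}\ge\frac{629}{15120}>1.05\,h_* ,$$
*and $|R_0-R_1|>T/20$ for all sufficiently large $T$.*

The lower bound comes from $SC(6,2,7)$ with equal allocation, stretched to duration $T$. Symmetrisation arguments do not exclude this behaviour, because the mixture of an imbalanced staircase and its mirror image is not a staircase.

The next result shows that the last two theorems both need the persistent component.

**Theorem 3.4 (No persistent component).** *Let $T\to\infty$. Suppose either that (1) is fixed with $c=0$, or that the correlation is block exchangeable with $T\psi\to0$. Then designs that are optimal among all staircases, or among balanced ones, satisfy*
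$$R_0/T\to\tfrac14,\qquad R_1/T\to\tfrac14,\qquad f^*/(wT)\to\tfrac32-\sqrt2 .$$
*The distribution giving mass $p_s^*$ to $s/S$ converges weakly to masses $1-1/\sqrt2,\ \sqrt2-1,\ 1-1/\sqrt2$ at $0,\frac12,1$.*

These limiting weights are those of the basic three-sequence solution of Pain and Singh (2026) at $\psi=0$.

## 4 Numerical Analysis

### 4.1 Accuracy in short trials

For $S=3$, $R=2$ and $\psi=1/2$, rule (3) gives $p_1^\circ\approx0.336$. The exact cubic of Pain and Singh (2026) gives $p_1^*\approx0.328$, and the efficiency of $\mathbf p^\circ$ is about 99.9%.

Their table of optimal windows includes the scenario $(\alpha_0,\alpha_1,\alpha_2,r)=(0.30,0.15,0.30,0.7)$ with $m=20$. It has $\psi\approx0.784$, the largest value in that table. The comparison with (7) is as follows.

| $T$ | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 | 14 |
|---|---|---|---|---|---|---|---|---|---|
| $R^\circ$ | 2.13 | 2.49 | 2.85 | 3.21 | 3.57 | 3.93 | 4.29 | 4.65 | 5.01 |
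| Reported $R^*$ | 1 | 1 | 3 | 3 | 4 | 4 | 4 | 5 | 5 |

The reported optimum jumps to a wide design at $T=8$. From there on, rounding $R^\circ$ reproduces every entry. In their other five scenarios the optimum is not yet wide at $T=14$, and (7) does not describe it.

### 4.2 The gain from imbalance

Take the same scenario with $T=14$ and $K=30$. For the reported optimum $R^*=5$, the bound (S6) below gives $\operatorname{Var}(\hat\theta)>0.00428$ under every allocation. For $SC(6,2,7)$ with five clusters per sequence, (S8) gives $\operatorname{Var}(\hat\theta)<0.00408$. The imbalanced design is more precise, although it measures each cluster nine times instead of ten.

## 5 Discussion

Within the class (1), the limiting balanced window takes only two values. It is about $0.361T$ when some part of the cluster effect persists, and $T/4$ when none does. The other covariance parameters affect the leading term of the precision only through $w$. A persistent effect also makes it inefficient to centre the window on the switch.

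Some questions remain open. Theorem 3.3 does not identify the best imbalanced window. We give no explicit duration beyond which the asymptotic results apply, and we do not describe the transition at $T\psi$ of order one. Finally, our criterion fixes the number of clusters, so a cost per measurement would lead to a different problem.

---

# Supplementary Material

## S1 Derivation of the precision in cumulative form

We use two monotonicity properties of (2). Appending sequences of weight zero leaves $f$ unchanged. Increasing $R_0$ or $R_1$ with $\mathbf p$ fixed cannot decrease $f$, since it only adds observations.

Under block exchangeable correlation,
$$\mathbf e^\top\mathbf V^{-1}\mathbf e=w\Big\{|\mathbf e|^2-\frac{(\mathbf 1^\top\mathbf e)^2}{n+\tau}\Big\}=w\min_\xi\{|\mathbf e+\xi\mathbf 1|^2+\tau\xi^2\}.$$
Hence $f=wf_\tau$, where
$$f_\tau(\mathbf p)=\min_{\mathbf x,\boldsymbol\xi}\sum_sp_s\big\{|\mathbf X-\mathbf Z_s\mathbf x+\xi_s\mathbf 1|^2+\tau\xi_s^2\big\}. \tag{S1}$$
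The case $c=0$ corresponds to $\tau=\infty$, that is, to $\boldsymbol\xi=\mathbf 0$.

To *stretch* a design by an integer $b$ is to split each period into $b$ periods. This gives $SC(bL+1,bR_0,bR_1)$, with the original weights on sequences $1,b+1,\ldots,bL+1$. For fixed $\boldsymbol\xi$, each period's residual sum of squares is repeated $b$ times. The stretched design therefore has precision $wb\,f_{\tau/b}(\mathbf p)$.

**Lemma S1.** *Suppose that $R_1\ge L$, $\tau<\infty$ and all $p_s>0$. Put $G_j=-\sum_{s\le j}p_s\xi_s$, with $u_j=1$ and $G_j=0$ for $j\ge S$. Then $f_\tau(\mathbf p)$ is the minimum, subject to $\sum_sp_s\xi_s=0$, of*
$$(n+\tau)\sum_sp_s\xi_s^2+\sum_{j=1}^L\Big\{u_j-2G_j-\frac{u_j(u_j-2G_{j+R_0})}{u_{j+R_0}}-\frac{G_j^2}{q(u_j)}\Big\}. \tag{S2}$$

*Proof.* Adding a common constant to all $x_t$ and $\xi_s$ changes only the penalty in (S1). So we may assume that $\sum_sp_s\xi_s=0$. We now minimise over each $x_t$, taking $u_j=G_j=0$ for $j\le0$.

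In a period $t\le n$, the observed sequences are $s\le t$ and the treated ones are $s\le j=t-R_0$. The residual sum of squares is
$$\sum_{s\le t}p_s\xi_s^2+u_j-2G_j-(u_j-G_t)^2/u_t .$$
In period $n+j$, with $1\le j\le L$, the observed sequences are $s>j$. All are treated, because $R_1\ge L$. The residual sum of squares is $\sum_{s>j}p_s\xi_s^2-G_j^2/(1-u_j)$.

Summing over the periods and adding the penalty gives (S2). ∎

Let $H(u,g)=q(u)-2g-g^2/q(u)$, and let $\|\cdot\|$ be the norm of $L^2(0,1)$. For a wide design, the $j$th summand in (S2) is $H(u_j,G_j)$. Also, $\sum_sp_s\xi_s^2$ is the smallest value of $\|G'\|^2$ among functions with $G(u_j)=G_j$ for $0\le j\le S$. Therefore
$$f_\tau(\mathbf p)=\min_{G\in H^1_0(0,1)}J_{\mathbf p}(G),\qquad J_{\mathbf p}(G)=k\|G'\|^2+\sum_{j=1}^LH\{u_j,G(u_j)\}. \tag{S3}$$
A concave upper semicontinuous function is continuous along segments. Thus $f_\tau(\mathbf p)\le J_{\mathbf p}(G)$ remains true for Lipschitz $G$ when some weights vanish, with $H=0$ at $u=0,1$. For the same reason, $f_\tau$ depends on the window only through $n$ on the whole simplex.

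## S2 Comparison of covariance structures

**Lemma S2.** *Let $\mathbf V$ and $\widetilde{\mathbf V}$ be fixed structures of the form (1) with the same $c$ and $w$. Let $b=\lceil\sqrt T\rceil$. Uniformly over staircases of duration at most $T$ and over allocations,*
$$f_{\mathbf V}(\mathbf p;R_0+b,R_1+b)\ge f_{\widetilde{\mathbf V}}(\mathbf p;R_0,R_1)-o(T).$$

*Proof.* Let $\mathbf M$ be the $n\times(n+2b)$ matrix that averages $2b+1$ consecutive entries. Then $\mathbf{MVM}^\top$ is the sum of $c\mathbf 1\mathbf 1^\top$ and a Toeplitz matrix with spectral density $|K_b|^2\hat\gamma$, where $K_b(\omega)=(2b+1)^{-1}\sum_{|j|\le b}e^{ij\omega}$.

We have $|K_b|\le1$, and $K_b\to0$ uniformly away from frequency zero. The spectral densities of the two structures are continuous, positive and equal at zero. Hence $\mathbf{MVM}^\top\preceq(1+\varepsilon_b)\widetilde{\mathbf V}$, where $\varepsilon_b\to0$ does not depend on $n$. It follows that
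$$\mathbf e^\top\mathbf V^{-1}\mathbf e\ge(\mathbf{Me})^\top(\mathbf{MVM}^\top)^{-1}\mathbf{Me}\ge(1+\varepsilon_b)^{-1}(\mathbf{Me})^\top\widetilde{\mathbf V}^{-1}\mathbf{Me}.$$

Apply this to the residuals in (2) for the enlarged design. The moving average of $\mathbf x$ is a vector of period effects for the original design. The moving average of the treatment vector differs from the original $\mathbf X$ in at most $2b$ entries, each by at most one. The eigenvalues of $\widetilde{\mathbf V}^{-1}$ are bounded uniformly in $n$. So the triangle inequality gives
$$\{(1+\varepsilon_b)f_{\mathbf V}\}^{1/2}\ge f_{\widetilde{\mathbf V}}^{1/2}-O(\sqrt b).$$
Since $f_{\widetilde{\mathbf V}}=O(T)$, the claim follows. ∎

## S3 Solution of the variational problem

Put $\xi_0=(1-\pi_0)a$. Define $G_a=q(Q-1)$ on $I$, and $G_a(u)=\xi_0\min(u,1-u)$ outside $I$.

**Lemma S3.**

*(a) $G_a$ is continuously differentiable, $\|G_a'\|^2=E$, and $-G_a''=Qd$ on $I$.*

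*(b) The function $\Delta(u)=h-H\{u,G_a(u)\}$ is zero on $I$ and positive outside $I$.*

*(c) The map $a\mapsto\lambda$ is an increasing bijection onto $(0,2-\sqrt2)$. Moreover, $\varphi'=h$, $\varphi''<0$, and*
$$(2-\sqrt2)\lambda/6\le\varphi(\lambda)\le\bar a^2/3 .$$

*(d) The equation $E=h$ has a unique solution, and (6) holds. The function $\Phi(\lambda)=\varphi(\lambda)/(1+\lambda)$ increases strictly up to $\lambda_*$ and decreases strictly afterwards. It satisfies $\Phi(\lambda_*)=h_*$ and $\Phi''(\lambda_*)<0$.*

*Proof.* (a) Write $\mu(Q)=Q/2-1+1/Q$ and $z_0=1-2\pi_0=a(1+a)/(1-a)$. On $I$, differentiation gives
$$Q'=\frac{h(1-2u)}{2Qq^2},\qquad G_a'=(1-2u)\mu(Q),\qquad G_a''=-Qd .$$
Since $Q(\pi_0)=1+a$ and $z_0\mu(1+a)=\xi_0$, the values and slopes match at the ends of $I$. The formula for $\|G_a'\|^2$ follows. Note also that $1<Q<\sqrt2$, and hence $d\ge2-\sqrt2$, on $I$.

(b) On $I$ we have $H(u,G_a)=q(2-Q^2)=h$. On $[0,\pi_0]$,
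$$H(u,G_a)=u(1-u)-2\xi_0u-\xi_0^2u/(1-u).$$
This is strictly concave. By (a), it has value $h$ and slope zero at $\pi_0$, so it is less than $h$ for $u<\pi_0$. The other end is symmetric.

(c) As $a$ increases, $h$ decreases from $1/4$ to $0$ with nonzero derivative, so we may use $h$ as the parameter. Put $z=2u-1$, $y=1/Q$, $y_0=1/(1+a)$ and $\xi=z\mu(Q)$. Then
$$\lambda=2\int_0^{z_0}y\,\partial_z\xi\,dz,\qquad E=2\pi_0\xi_0^2+\int_0^{z_0}\xi^2dz .$$
Since $\xi$ increases from $0$ to $\xi_0$, we have $\sqrt2\,\xi_0\le\lambda\le2\xi_0y_0<1$. Hence $\lambda$ tends to $0$ and $2-\sqrt2$ at the two ends of the range of $a$. The corresponding limits of $E$ are $0$ and $\bar a^2/3$.

On $I$ we have $\partial_hG_a=-y/2$, $\partial_h\xi=\partial_zy$ and $\partial_hy=y^3/(2q)$. Differentiating $G_a(\pi_0)=\xi_0\pi_0$ gives $d\xi_0/dh=-y_0/(2\pi_0)$. Differentiation under the integrals and integration by parts now yield
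$$\frac{dE}{dh}=-\lambda,\qquad\frac{d\lambda}{dh}=-\frac{y_0^2}{\pi_0}-2\int_0^{z_0}(\partial_zy)^2dz+\int_0^{z_0}\frac{y^3}q\,\partial_z\xi\,dz .$$
On $I$, $y^2/q\le y_0^2/q(\pi_0)\le2y_0^2/\pi_0$. The last integral is therefore at most $\lambda y_0^2/\pi_0$, and so $d\lambda/dh<0$. This proves that the map is a bijection, and that $\varphi'=h$ and $\varphi''<0$. The bounds on $\varphi$ follow from monotonicity, concavity and its limits $0$ and $\bar a^2/3$.

(d) The function $h-E$ has derivative $1+\lambda$ with respect to $h$, and it changes sign. Also, $\Phi'=(h-E)/(1+\lambda)^2$. This proves everything except (6).

Since $\mu(Q)$ increases with $z$ on $[0,z_0]$, we have $E_-\le E\le E_+$, where
$$E_-=2\pi_0\xi_0^2+\mu(\sqrt{2-4h})^2z_0^3/3,\qquad E_+=\xi_0^2(2\pi_0+z_0/3).$$
Evaluating these elementary expressions to six decimals gives:

| $a$ | $\pi_0$ | $h$ | Bound on $E$ |
|---|---|---|---|
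| 0.3201 | 0.189245 | 0.039483 | $E_+=0.039445$ |
| 0.3203 | 0.188913 | 0.039349 | $E_-=0.039353$ |

Thus $0.3201<a_*<0.3203$, which gives the bounds on $h_*$ and $\pi_*$. Integration by parts also gives
$$\lambda=2\xi_0y_0-8h\int_0^{z_0}\frac{\mu(Q)}{Q^3}\,\frac{z^2}{(1-z^2)^2}\,dz .$$
Bounding the increasing factor $\mu(Q)/Q^3$ by its end values shows that $\lambda>0.3849$ at $a=0.3201$ and $\lambda<0.3861$ at $a=0.3203$. The bounds on $\rho$ follow. ∎

## S4 Derivation of the allocation for wide windows

We prove Theorem 3.1. Extend $Q$ to $[0,1]$ by $Q=1+G_a/q$. For any allocation, put
$$D(u)=\#\{1\le j\le L:u_j\le u\}-k\int_0^ud .$$
We have $H(u,G_a+g)=h-\Delta-2Qg-g^2/q$ and $\int G_a'g'=\int Qgd$. Integration by parts therefore gives, for $g\in H_0^1(0,1)$,
$$J_{\mathbf p}(G_a+g)=k\varphi(\lambda)-\sum_j\Delta(u_j)+k\|g'\|^2-\sum_j\frac{g(u_j)^2}{q(u_j)}+2\int_0^1D\,(Qg)' . \tag{S4}$$

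**Part (i).** Taking $g=0$ proves the upper bound in (4).

For $\mathbf p^\circ$, every $\Delta(u_j)$ is zero and $D$ vanishes outside $I$. As a function of $k\int_0^ud$, $D$ is a sawtooth of period one with values in $[-\frac12,\frac12]$. Hence $\int D^2d=\lambda/12$, and so $\|D\|^2\le\lambda/\{12(2-\sqrt2)\}$.

On $I$,
$$|Q'|\le Q'(\pi_0)=\frac{2a(1-a)}{1+a^2}\le\bar a .$$
The Cauchy–Schwarz inequality gives $g(u)^2\le q(u)\|g'\|^2$. Thus the $L^2(I)$ norm of $(Qg)'$ is at most $(\sqrt2+\bar a/2)\|g'\|$. Since $(\sqrt2+\bar a/2)^2/\{12(2-\sqrt2)\}<3/8$, we obtain
$$J_{\mathbf p^\circ}(G_a+g)\ge k\varphi(\lambda)+(k-L)\|g'\|^2-2\sqrt{3\lambda/8}\,\|g'\|. \tag{S5}$$
Minimising over $\|g'\|$ proves the lower bound in (4). By Lemma S3(c) and $L<k/2$, the relative gap in (4) is at most $9/\{2(2-\sqrt2)k^2\}<8/n^2$.

**Lower bound in (5).** Let $g$ minimise (S4) for $\mathbf p^\circ$, and put $\eta=kg$. The minimum is at most $k\varphi(\lambda)$, so (S5) shows that $\|\eta'\|$ is bounded. Moreover,
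$$k\{f_\tau(\mathbf p^\circ)-k\varphi(\lambda)\}=\|\eta'+QD\|^2-\|QD\|^2-\frac1k\sum_j\frac{\eta(u_j^\circ)^2}{q(u_j^\circ)}+2\int DQ'\eta .$$
Any subsequence has a further subsequence on which $\eta\to\eta_0$, weakly in $H_0^1$ and uniformly. The sawtooth $D$ tends weakly to zero, and $D^2$ tends weakly to $1/12$ on the limiting interval $I$. So the last term tends to zero, and $\|QD\|^2\to B(\lambda_0)$.

By weak lower semicontinuity, the first term has lower limit at least $\|\eta_0'\|^2$. The $u_j^\circ$ stay away from $0$ and $1$, so the normalised sum has upper limit at most $\lambda_0\|\eta_0'\|^2$. As $\lambda_0<1$, the whole expression has lower limit at least $-B(\lambda_0)$.

**Upper bound in (5).** Let $\mathbf p$ be arbitrary. Divide $I$ into intervals $C_1,\ldots,C_L$ with $k\int_{C_i}d=1$. Their lengths are $O(1/k)$. Let $\bar D_i$ be the mean of $D$ on $C_i$, and put $v_i=\int_{C_i}(D-\bar D_i)^2$.

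In the variable $t=k\int_0^ud$, the function $D+t$ is integer-valued. The squared distance to the nearest integer has mean $1/12$ over any unit interval. Also, $dt/du=(1+o(1))/|C_i|$ on $C_i$. Hence
$$v_i\ge(1-o(1))|C_i|/12,$$
uniformly in $i$ and $\mathbf p$.

Let $Q_i$ be a value of $Q$ on $C_i$. Define $g$ to vanish outside $I$ and at the ends of each $C_i$, with
$$(Qg)'=-Q_i^2(D-\bar D_i)/k\quad\text{on }C_i .$$
Then $2\int_{C_i}D(Qg)'=-2Q_i^2v_i/k$. Poincaré's inequality on the short interval $C_i$ gives $k\int_{C_i}g'^2\le(1+o(1))Q_i^2v_i/k$. Dropping the two nonnegative sums subtracted in (S4), we obtain
$$f_\tau(\mathbf p)\le k\varphi(\lambda)-\frac{1-o(1)}k\sum_iQ_i^2v_i\le k\varphi(\lambda)-\frac{B(\lambda_0)-o(1)}k .$$

**Convergence of allocations.** First suppose only that $f_\tau(\mathbf p)\ge k\varphi(\lambda)-o(k)$. In (S4), take $g=\pm\varepsilon\chi/Q$, where $\chi$ is smooth with compact support in $(0,1)$. Divide by $k$, let $k\to\infty$, and then let $\varepsilon\to0$. This gives $k^{-1}\int D\chi'\to0$.

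The measure with mass $1/k$ at each $u_j$ has the same total mass as $d(u)\,du$. The two therefore have the same weak limit. Since $d>0$ on $I$, their quantiles also have the same limits:
$$u_{\lceil yL\rceil}-u^\circ_{\lceil yL\rceil}\to0\qquad(0<y<1). \tag{$*$}$$

If $\mathbf p$ is optimal, then (4), together with (S4) at $g=0$, gives $\sum_j\Delta(u_j)=O(1/k)$. By Lemma S3(b), all the $u_j$ lie within $o(1)$ of $I$. Combining this with $(*)$ and monotonicity in $j$ gives $\max_j|u_j-u_j^\circ|\to0$. ∎

## S5 Derivation of the optimal balanced window

Since $k+L=T+\tau$, every wide block exchangeable design satisfies
$$f^*/w\le(T+\tau)\Phi(L/k)\le h_*(T+\tau). \tag{S6}$$
We next show that the other balanced designs have a smaller leading constant.

**Lemma S4.** *Under block exchangeable correlation with $0<\psi<1$, every balanced design with $R<L$ satisfies $f^*/w\le0.03933\,T+C\tau$, where $C$ is an absolute constant.*

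*Proof.* Put $\ell=L/R>1$, so that $T=(2+\ell)R$.

**Case $\ell\le1.048$.** Enlarge the window to $R_0=R_1=L$. By (4) and Lemma S3(c), $f^*/w\le(2L+\tau)\bar a^2/3$. The claim follows because $(2\bar a^2/3)(1.048/3.048)=0.039328\ldots$.

**Case $\ell\ge18$.** Taking $x_t=1/2$ and $\xi_s=0$ in (S1) gives $f^*/w\le R/2\le T/40$.

**Case $1.048<\ell<18$.** Rescale time so that each period has length $1/R$ and the trial is centred at zero. A sequence then switches at some $\sigma\in[-\ell/2,\ell/2]$ and is observed on $[\sigma-1,\sigma+1]$. Put
$$e=\frac{\ell^2}8+\frac2{15},\qquad N=\frac8{175}+6e^2,\qquad\kappa=\frac1{20N},\qquad P(t)=\Big(\frac34+\frac{3\kappa}5+3\kappa e\Big)t-\kappa t^3 .$$
Let $x_t$ be $1/2$ plus the mean of $P$ over period $t$. Let $\xi_s$ be the mean of $P$ over the window of sequence $s$. The $\xi_s$ are bounded by an absolute constant. By Jensen's inequality,
$$\frac1R|\mathbf X-\mathbf Z_s\mathbf x+\xi_s\mathbf 1|^2\le\int_{-1}^1\{\tfrac12\operatorname{sgn}y-P(\sigma+y)+\xi_s\}^2dy .$$

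The Legendre coefficients of $\frac12\operatorname{sgn}y$ in degrees $1,2,3$ are $\frac34,\ 0,\ -\frac7{16}$. Those of $P(\sigma+y)$ are $\frac34-3\kappa(\sigma^2-e),\ -2\kappa\sigma,\ -\frac25\kappa$. The integral therefore equals
$$\frac18-\frac\kappa{10}+\kappa^2\Big\{\frac8{175}+\frac85\sigma^2+6(\sigma^2-e)^2\Big\}.$$
The expression in braces is convex in $\sigma^2$, and it equals $N$ at both $\sigma^2=0$ and $\sigma^2=\ell^2/4$. Hence
$$f^*/w\le R\,W(\ell)+C\tau,\qquad W(\ell)=\frac18-\frac1{400N}.$$
Now $W(1.048)<0.11985<0.03933\times3.048$, and $W'=3e\ell/(400N^2)<0.02$ on $[1.048,1.2]$. For $\ell\ge1.2$ we have $W<1/8<0.03933\times3.2$. Thus $W(\ell)<0.03933(2+\ell)$ throughout this case. ∎

*Proof of Theorem 3.2.* First assume block exchangeable correlation with $T\psi\to\infty$. Then $T\to\infty$ and $\tau/T\to0$.

The equation $L/k=\lambda_*$ is equivalent to $R=R^\circ$. Since $\rho>1/3$, an integer nearest to $R^\circ$ eventually gives a wide design. By (4), its optimal precision is $(h_*+o(1))wT$. By (S6), Lemma S4 and $h_*>0.03934$, no balanced design has a larger leading term.

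The same bounds, with Lemma S3(d) and $(*)$, give the following stability statement.

> **(A)** Any sequence of balanced designs with $f/(wT)\to h_*$ is eventually wide, has $L/k\to\lambda_*$ and $R/T\to\rho$, and has the limiting cumulative allocation stated in Theorem 3.2(i).

Along any sequence with $R/T\to\rho$, we have $L/k-\lambda_*=-(1+o(1))(R-R^\circ)/(2\rho^2T)$. So (5) and Taylor's theorem give
$$\frac{f^*}w=h_*(T+\tau)-\Big\{\frac{|\Phi''(\lambda_*)|}{8\rho^4}+o(1)\Big\}\frac{(R-R^\circ)^2}T-\frac{B(\lambda_*)+o(1)}{2\rho T}. \tag{S7}$$
By (A), this applies to $R^*$. Comparing $R^*$ with an integer nearest to $R^\circ$ yields $(R^*-R^\circ)^2\le1/4+o(1)$. Theorem 3.1(ii) gives $p_1^*,p_S^*\to\pi_*$. This proves (ii).

For (i), let $\widetilde{\mathbf V}=c\mathbf 1\mathbf 1^\top+w^{-1}\mathbf I$ and $b=\lceil\sqrt T\rceil$. Take a balanced design of duration $T-2b$ that is optimal for $\widetilde{\mathbf V}$, and enlarge its window by $b$ on each side. Lemma S2 shows that the optimum for $\mathbf V$ at duration $T$ has precision at least $(h_*-o(1))wT$.

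Now enlarge that optimum in the same way, and apply Lemma S2 with the two structures exchanged. We obtain a balanced design of duration $T+2b$, with the same allocation. Its precision under $\widetilde{\mathbf V}$ is at least $f^*-o(T)$ and at most $(h_*+o(1))wT$. Hence $f^*/(wT)\to h_*$, and (A) applies to the enlarged design. Since $b=o(T)$, this proves (i). ∎

## S6 Derivation of the gain from imbalance

*Proof of Theorem 3.3.* Apply Lemma S1 to $SC(6,2,7)$ with $p_s=1/6$. The expression (S2) becomes
$$\frac{151}{180}+(9+\tau)\sum_sp_s\xi_s^2-\sum_{j=1}^5\frac{G_j^2}{q_j}-2\Big(G_1+G_2+\frac23G_3+\frac12G_4+\frac25G_5\Big),$$
where $q_j=q(j/6)$. Since $2q_j-q_{j-1}-q_{j+1}=1/18$ and $\sum_sp_s\xi_s^2=6\sum_s(G_s-G_{s-1})^2$, we have
$$3\sum_sp_s\xi_s^2-\sum_{j=1}^5\frac{G_j^2}{q_j}=18\sum_{j=1}^4q_jq_{j+1}\Big(\frac{G_{j+1}}{q_{j+1}}-\frac{G_j}{q_j}\Big)^2\ge0 .$$
Summation by parts turns the linear term into $-2\sum_sp_s\xi_s\zeta_s$, where $\boldsymbol\zeta=(0,30,60,80,95,107)/30$. The variance of $\boldsymbol\zeta$ under equal weights is $277/180$. Completing the square gives
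$$f_\tau\ge\frac{151}{180}-\frac{277}{180(6+\tau)}\ge\frac{629}{1080}. \tag{S8}$$

This design has 14 periods. Stretch it by $\lfloor T/14\rfloor$, and append sequences of weight zero to reach duration $T$. The resulting block exchangeable precision is at least $629w\lfloor T/14\rfloor/1080$. For a general structure (1), make this construction at duration $T-2\lceil\sqrt T\rceil$ and apply Lemma S2. This proves the lower limit. By (6), $629/15120>1.05h_*$.

Finally, any staircase can be enlarged to a balanced one of duration $T+|R_0-R_1|$. Theorem 3.2(i) then gives
$$f^*\le(h_*+o(1))\,w\,(T+|R_0-R_1|).$$
For an optimal staircase, it follows that $\liminf|R_0-R_1|/T>1/20$. ∎

## S7 Derivation of the optimal design without a persistent component

First let $\mathbf V=w^{-1}\mathbf I$. Let $F$ be the distribution function with mass $p_s$ at $s-1$. Only the $L$ periods $R_0+1,\ldots,R_0+L$ can contain both conditions. Minimising (2) period by period gives
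$$\frac fw=\int_0^L\frac{A_0A_1}{A_0+A_1}\,dt,\qquad A_0=F(t+R_0)-F(t),\quad A_1=F(t)-F(t-R_1), \tag{S9}$$
with $0/0=0$. This integral makes sense for real $L,R_0,R_1\ge0$ and any distribution $F$ on $[0,L]$.

**Lemma S5.** *If $T=L+R_0+R_1>0$, the integral in (S9) is at most $\bar a^2T/2=(\frac32-\sqrt2)T$. Equality holds exactly when $R_0=R_1=T/4$ and $F$ has masses $1-1/\sqrt2,\ \bar a,\ 1-1/\sqrt2$ at $0,L/2,L$.*

*Proof.* The integral vanishes if one of $L,R_0,R_1$ is zero. Replacing $R_i$ by $\min(R_i,L)$ does not change it, and reduces $T$ if $R_i>L$. So we may assume that $0<R_0,R_1\le L$.

Put $t_0=(L+R_0-R_1)/2\in(0,L)$, so that $t_0+R_1=L-t_0+R_0=T/2$. Let $x(t)=\bar a$ for $t<t_0$ and $x(t)=1-\bar a$ for $t>t_0$. We have
$$\frac{A_0A_1}{A_0+A_1}\le A_0x^2+A_1(1-x)^2,$$
with equality exactly when $A_1=x(A_0+A_1)$. By Fubini's theorem, the integral in (S9) is at most $\int\delta\,dF$, where
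$$\delta(s)=\int_{(s-R_0,s)\cap(0,L)}x^2\,dt+\int_{(s,s+R_1)\cap(0,L)}(1-x)^2\,dt .$$
Note that $(1-\bar a)^2=2\bar a^2$. For $s\le t_0$, this gives
$$\delta(s)\le\bar a^2\{s+R_1+(t_0-s)\}=\bar a^2T/2 .$$
The case $s\ge t_0$ is symmetric. This proves the inequality.

Suppose that equality holds. Then $A_1=x(A_0+A_1)$ almost everywhere, and the continuous function $\delta$ equals $\bar a^2T/2$ on the support of $F$. That support contains $0$ and $L$, since otherwise the inequality would apply with a smaller $L$. As $\delta(0)\le2\bar a^2R_1$ and $\delta(L)\le2\bar a^2R_0$, we obtain $R_0,R_1\ge T/4$.

It follows that $t_0\le R_1$ and $L-t_0\le R_0$. So $F(t)=A_1\le\bar a$ for almost all $t\in(0,t_0)$, and $1-F(t)=A_0\le\bar a$ for almost all $t\in(t_0,L)$. Since $2\bar a<1$, the point $t_0$ is an atom of $F$. Now $\delta(t_0)\le\bar a^2L$ gives $L\ge T/2$. Hence $R_0=R_1=t_0=T/4$.

For almost all $t\in(0,t_0)$, the equality conditions now read
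$$F(t)=\bar aF(t+t_0),\qquad1-F(t+t_0)=\bar a\{1-F(t)\}.$$
They give $F(t)=1-1/\sqrt2$ and $F(t+t_0)=1/\sqrt2$. Substitution in (S9) confirms that this distribution attains the bound. ∎

*Proof of Theorem 3.4.* Let $\mathbf V=w^{-1}\mathbf I$. Stretch $SC(3,1,1)$, with the weights of Lemma S5, by $\lfloor T/4\rfloor$, and append sequences of weight zero. This balanced design has precision $(\frac32-\sqrt2-o(1))wT$.

Now take any sequence of designs with this leading precision, and rescale time by $1/T$. Every subsequence has a further subsequence on which $(L,R_0,R_1)$ converges and $F$ converges weakly. The integral (S9) converges along it by bounded convergence. The limit is therefore the equality case of Lemma S5, which gives the stated limits for the window and the allocation.

Under block exchangeable correlation with $T\psi\to0$,
$$w(1+n/\tau)^{-1}\mathbf I\preceq\mathbf V^{-1}\preceq w\mathbf I,\qquad n/\tau\to0 .$$
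So optimal designs have the same leading precision under $\mathbf V$ and under $w^{-1}\mathbf I$, and the preceding argument applies.

For a fixed structure (1) with $c=0$, apply Lemma S2 in both directions with $\widetilde{\mathbf V}=w^{-1}\mathbf I$, as in the proof of Theorem 3.2(i). This shows that $f^*/(wT)\to\frac32-\sqrt2$. It also shows that an optimal design, with its window enlarged by $\lceil\sqrt T\rceil$ on each side, has the same leading precision under $w^{-1}\mathbf I$. The enlargement does not affect the limits of the window or of the allocation. ∎
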